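# Learning the Kernel in One Pass: Inducing Points Selection with Instance-Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming Gaussian process (**GP**) has to decide what to forget before it knows its kernel. We give a one-pass rule for selecting inducing points (**IPs**) that tracks the exact joint posterior of the function and the hyper-parameters, in total variation and at all times. It applies to every input sequence in a fixed dimension, to every prior over scale mixtures of squared exponential kernels, and to both regression and logistic classification. Its memory is instance-optimal: at every moment it is within a small factor of the number of bits used by *any* streaming method with a somewhat stricter tolerance, even one that knows all the inputs in advance. The factor is polylogarithmic for regression and subpolynomial for classification. For Matérn kernels and uniform inputs, the optimum after $t$ samples is $t^{\min(1,D/2\nu)}$ up to logarithms, where $\nu$ is the true smoothness, which the algorithm is never told.

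## 1 Introduction

Sparse GPs summarize a dataset through a small set of IPs (Titsias, 2009). Bui et al. (2017) made this summary recursive, so that the posterior and the hyper-parameters can be updated as data arrive. Galy-Fajou and Opper (2021) let its size grow as well. Their algorithm, OIPS, keeps a sample when no current IP is sufficiently correlated with it. Their analysis assumes a fixed kernel. They leave open how to cope with changing hyper-parameters and with outliers, and they expect the approach to extend to non-conjugate likelihoods.

Once the kernel is learned from the stream, two difficulties appear:

- The resolution at which the data must be kept depends on the kernel. Detail that was dropped while the function looked smooth cannot be recovered if it later turns out to be rough.
- There is no benchmark. A better choice of IPs, or a summary of another kind, might need far less memory on the same stream.

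We address both with a multi-scale version of the rule, **MS-OIPS**. It runs the OIPS test at all radii under one budget, and it doubles the budget only when the posterior on the kernel requires it.

Our contributions are the following:

- We prove that MS-OIPS tracks the exact posterior of the function and the kernel at all times. To our knowledge, no earlier streaming GP has such a guarantee while learning its hyper-parameters.
- We show that the number of bits any accurate method needs on a given stream is bounded below by an explicit covering number with outliers.
- We deduce that MS-OIPS competes with every streaming method, on every input sequence and for every prior in the class.

Section 2 gives the model and earlier work. Section 3 states the algorithm and its guarantees, Section 4 works out two examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Background

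### 2.1 Gaussian Processes with an Unknown Kernel

**Inputs:** The inputs $x_1,\dots,x_N$ form an arbitrary fixed sequence in the grid $\mathcal X\subset[0,1)^D$ of points with $L$-bit coordinates. Only an upper bound $N$ on the length of the stream is needed.

**Kernels:** A hyper-parameter is a pair $\theta=(\mu,\sigma)$, where $\mu$ is a measure on $(0,\infty)$ of total mass at most $V\ge1$, and

$$k_\theta(x,x')=\int \exp\left(-|x-x'|^2/\ell^2\right)\mu(d\ell).\tag{1}$$

The class contains the squared exponential (**SE**), Matérn and rational quadratic kernels and their sums. It describes all continuous radial kernels that are valid in every dimension (Schoenberg, 1938). We draw $\theta$ from an arbitrary prior $\Pi$, then $f\sim\mathcal{GP}(0,k_\theta)$ on $\mathcal X$.

**Labels:** In regression, $y_t\sim\mathcal N(f(x_t),\sigma^2)$ with $1/V\le\sigma^2\le V$. In classification, $y_t\in\{0,1\}$ has log-odds $f(x_t)$, and $\sigma=1$. In both cases the log-likelihood at $f(x_t)=u$ is

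$$(y_tu-A(u))/\sigma^2+\text{terms free of }u,\qquad 0\le A''\le1.\tag{2}$$

We write $p_t$ for the exact posterior of $(\theta,f)$ after $t$ samples. Probabilities refer to this generative model, as in the average-case bounds of Burt et al. (2019).

### 2.2 Inducing points selection methods

Csató and Opper (2002) select IPs online by their residual variance, and Terenin et al. (2024) use cover trees to keep them separated. Burt et al. (2019) bound the number of IPs needed offline for a known kernel. Nieman and Szabó (2025) obtain adaptive contraction rates, also offline.

The closest streaming guarantee is that of Pescador-Barrios et al. (2025). It assumes that the hyper-parameters do not change between batches, and its bound contains an uncomputable term inherited from earlier approximations. Chang et al. (2023) improve hyper-parameter learning empirically by storing past examples. Ohn (2026) proves regret bounds for fixed spectral inducing variables. Lee et al. (2025) control the accumulated error in parametric models with large batches.

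Several of our tools come from elsewhere:

- Opening centres at random and retaining them follows Meyerson (2001) and the sample-and-hold rule of Estan and Varghese (2002).
- Local Taylor expansions of the SE kernel underlie the fast Gauss transform (Greengard and Strain, 1991).
- Polynomial approximate sufficient statistics are due to Huggins et al. (2017). Stanton et al. (2021) keep kernel-independent statistics on a fixed grid.
- Hayashi and Tan (2018) measure approximate sufficiency in bits for parametric families.

### 2.3 Online Learning with Limited Memory

A *streaming method* holds a bit string $S_t$, with $S_0$ empty. It computes $S_t$ from $S_{t-1}$, the sample $(x_t,y_t)$ and an independent random seed. From $S_t$ it outputs a distribution $q_t$ on $(\theta,f)$. Computation is not restricted. A competing method may depend on $t$, on $\Pi$ and on the entire input sequence.

The *memory* of a method is $\mathrm{mem}_t=\max_{s\le t}|S_s|$. The method is **$\delta$-accurate** if

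$$\mathbb P\big(\mathrm{TV}(q_t,p_t)\le\delta\ \text{ for all }t\le N\big)\ge1-\delta .$$

Fix $\delta\le1/2$ and set

$$\lambda=L+\log(N/\delta),\qquad \Lambda=\begin{cases}\lambda&\text{in regression},\\ e^{\sqrt\lambda}&\text{in classification}.\end{cases}$$

For fixed $\delta$ and $L=O(\log N)$, the factor $\Lambda$ is $O(\log N)$ or $N^{o(1)}$ respectively. The constants $c,C>0$ depend only on $D$ and $V$, and may change from line to line.

## 3 Algorithm

Let $r_j=\sqrt D\,2^{-j}$ be the diameter of a dyadic cube of side $2^{-j}$. We use the scales $j=0,\dots,J$, where $J$ is the first index with $r_J<2^{-L}$. Define

$$\omega_j(\theta)=\mu\big((0,2r_j)\big).$$

This is the prior variance carried by the lengthscales that are too short to be resolved at radius $r_{j-1}$. It measures the cost of failing to cover one sample at scale $j$.

The budget is controlled by how much posterior mass on $\theta$ we are prepared to abandon because these costs have grown too large. For a small constant $c_1=c_1(D,V)$, the tolerances are

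$$\eta=c_1\delta^2/\lambda,\qquad \delta_1=c_1\delta\eta/\lambda,\qquad \varepsilon=c_1\delta_1^2/\lambda^3 .$$

We also fix a numerical precision $\zeta=e^{-C_0\lambda}$, with the constant $C_0$ large enough that $N\zeta\le\varepsilon$.

### 3.1 Adding New Inducing Points

The algorithm keeps a set $Z_j$ of IPs at each scale and a budget $b$. The budget starts at a power of two $b_0$ of order $\lambda$. A *phase* is a period during which $b$ is constant. The counters $n_j,u_j,a$ start at zero, and all hyper-parameters start *alive*.

> **Algorithm 1: MS-OIPS, step $t$**
>
> 1. For each $j$ such that no point of $Z_j$ is within $r_j$ of $x_t$, increase $n_j$ by one. With probability $\min(1,b/n_j)$, add $x_t$ to $Z_j$. Otherwise mark $j$ as *missed*.
> 2. Call an alive $\theta$ *threatened* if $\omega_j(\theta)(u_j+1)>2\varepsilon$ for some missed $j$. Let $w_t$ be the $q_{t-1}$-probability of the threatened set, rounded up to a multiple of $\zeta$.
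> 3. **If** $a+w_t\le\eta$: add $w_t$ to $a$, increase $u_j$ by one for each missed $j$, and declare the threatened hyper-parameters *dead*.
>    **Else:** add $x_t$ to $Z_j$ for each missed $j$, double $b$, and reset all $n_j,u_j$ and $a$ to zero.
> 4. Take the largest $j$ for which some $z\in Z_j$ is within $r_j$ of $x_t$. Assign $(x_t,y_t)$ to one such IP $(j,z)$.

The distance test in step 1 is the OIPS test for an SE kernel of lengthscale proportional to $r_j$. Step 4 is always possible, because the first IP covers everything at scale 0. The alive set is determined by the largest value each $u_j$ has reached, so it is cheap to store. No miss occurs once $b\ge N$, so there are at most $C\lambda$ phases.

Each IP stores the sums of $y^i x^\gamma$ over its assigned samples, for $i\le2$ and all monomials $x^\gamma$ of degree at most $C\lambda^3$. This takes $\lambda^C$ bits per IP. The output $q_t$ is the posterior obtained when $f$ is replaced, near each IP, by a local polynomial. Appendix A defines $q_t$ and shows that the stored sums determine it. No matrix indexed by pairs of IPs is stored.

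### 3.2 Theoretical guarantees

Let $z_{t,j}(M)$ be the number of inputs among $x_1,\dots,x_t$ that lie outside the $M$ most populated dyadic cubes of side $2^{-j}$. Define

$$m_t(\theta)=\min\big\{M\ge0:\ \omega_j(\theta)\,z_{t,j}(M)\le\varepsilon\ \text{ for all }1\le j\le J\big\}.\tag{3}$$

This is a covering number in which $\varepsilon/\omega_j$ outliers may be left uncovered at scale $j$. It is nondecreasing in $t$ and at most $t$.

**Accuracy and number of inducing points:** The algorithm cannot compute $m_t(\theta)$, since $\theta$ is unknown. It nevertheless does as well as every valid confidence bound on this quantity.

**Theorem 1.** *For every prior $\Pi$ and every input sequence, MS-OIPS is $\delta$-accurate.*

*Moreover, let $\hat M_t$ be any function of $y_1,\dots,y_{t-1}$ and an independent seed such that*

$$\mathbb P\big(m_t(\theta)\le\hat M_t\ \text{ for all }t\le N\big)\ge1-\delta_1 .$$

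*Put $\bar M_t=\max_{s\le t}\hat M_s$. With probability at least $1-\delta$, at every time $t\le N$, MS-OIPS holds at most $C\lambda^2(\lambda+\bar M_t)$ IPs and uses at most $\lambda^C(1+\bar M_t)$ bits.*

The proof is in Appendix B. The bound $\hat M_t$ may use all past labels, and the algorithm does not need to know it.

**Memory required by any method:** The same covering number limits every other summary, whether or not it is based on IPs.

**Theorem 2.** *There is a constant $C$ such that, for every prior and input sequence, every $(\delta/\Lambda)^C$-accurate streaming method satisfies*

$$m_t(\theta)\le\Lambda^C(1+\mathrm{mem}_{t-1})\quad\text{for all }t\le N$$

*with probability at least $1-\delta_1$.*

The proof is in Appendix C.

**Instance-optimality:** By Theorem 2, the memory usage of any accurate competitor is itself a valid confidence bound. Taking it as $\hat M_t$ in Theorem 1 proves our main result.

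**Theorem 3.** *There is a constant $C=C(D,V)$ with the following property. Fix any prior $\Pi$, any input sequence and any $(\delta/\Lambda)^C$-accurate streaming method $\mathcal A$. Then MS-OIPS is $\delta$-accurate, and with probability at least $1-\delta$,*

$$\mathrm{mem}_t(\text{MS-OIPS})\le\Lambda^C\big(1+\mathrm{mem}_t(\mathcal A)\big)\quad\text{for all }t\le N .$$

Both methods are run on the same labels. If $\mathcal A$ saves memory because those labels reveal a smooth function, so does MS-OIPS. Appendix E extends the three theorems to kernels with one unknown lengthscale per coordinate.

## 4 Examples

We evaluate the bounds for two standard kernels. We have not run numerical experiments.

**SE kernel:** Let $\mu$ put mass $v>\varepsilon$ at a lengthscale $\ell<1$. Then $\omega_j=v$ if $r_j>\ell/2$, and $\omega_j=0$ otherwise. Hence $m_t$ is the number of occupied cubes at the finest scale with $r_j>\ell/2$.

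Up to constants depending on $D$ and on its threshold, this is the number of IPs that OIPS selects when given the true lengthscale. With a known SE kernel, the OIPS count therefore equals the optimal number of bits, up to factors $\Lambda^C$. For a rough kernel, (3) also involves the allowance for outliers, and the relevant radius shrinks as data accumulate.

**Matérn kernel of unknown smoothness:** In this example the constants may also depend on the support of the prior.

**Corollary 4.** *Consider regression with any prior on Matérn kernels whose smoothness $\nu$, lengthscale and variance lie in compact subsets of $(0,\infty)$. Let the inputs be independent and uniform on $\mathcal X$, with $L\ge\log_2N$. With probability at least $1-3\delta$,*

$$\mathrm{mem}_t(\text{MS-OIPS})\le(\lambda/\delta)^C\,t^{\min(1,D/2\nu)}\quad\text{for all }t\le N,$$

*where $\nu$ is the true smoothness. With the same probability, any method that is $(\delta/\lambda)^C$-accurate given the inputs has $1+\mathrm{mem}_t\ge\lambda^{-C}t^{\min(1,D/2\nu)}$ for all $t\le N$.*

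The proof is in Appendix D. The lower bound also holds when $\Pi$ is a point mass. For fixed $\delta$, learning the hyper-parameters in the stream therefore costs only logarithmic factors in memory over knowing them.

## 5 Conclusion

A streaming GP can learn its kernel, keep an accurate posterior throughout, and remember little more than any other method must remember on the same data.

The result has limits. The competitor is held to the stricter tolerance $(\delta/\Lambda)^C$. The exponents of the logarithms grow with $D$. We count only the memory carried between samples, and we do not bound the cost of the posterior integral in step 2. The labels are assumed to come from the hierarchical model.

The main open case is that of non-stationary kernels, where the ranking of the cubes in (3) would itself depend on the unknown hyper-parameters.

## References

- Bui, T., Nguyen, C., Turner, R. Streaming sparse Gaussian process approximations. NeurIPS, 2017.
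- Burt, D., Rasmussen, C., van der Wilk, M. Rates of convergence for sparse variational Gaussian process regression. ICML, 2019.
- Chang, P., Verma, P., John, S., Solin, A., Khan, M. Memory-based dual Gaussian processes for sequential learning. ICML, 2023.
- Csató, L., Opper, M. Sparse on-line Gaussian processes. Neural Computation, 2002.
- Estan, C., Varghese, G. New directions in traffic measurement and accounting. SIGCOMM, 2002.
- Galy-Fajou, T., Opper, M. Adaptive inducing points selection for Gaussian processes. arXiv:2107.10066, 2021.
- Greengard, L., Strain, J. The fast Gauss transform. SIAM J. Sci. Stat. Comput., 1991.
- Hayashi, M., Tan, V. Minimum rates of approximate sufficient statistics. IEEE Trans. Inf. Theory, 2018.
- Huggins, J., Adams, R., Broderick, T. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. NeurIPS, 2017.
- Lee, J., Choi, J., Chae, M. Online Bernstein–von Mises theorem. arXiv:2504.05661, 2025.
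- Lovász, L., Vempala, S. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.
- Meyerson, A. Online facility location. FOCS, 2001.
- Nieman, D., Szabó, B. Adaptive sparse variational approximations for Gaussian process regression. 2025.
- Ohn, I. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706, 2026.
- Pescador-Barrios, G., Filippi, S., van der Wilk, M. Adjusting model size in continual Gaussian processes: how big is big enough? ICML, 2025.
- Schoenberg, I. Metric spaces and completely monotone functions. Ann. Math., 1938.
- Stanton, S., Maddox, W., Delbridge, I., Wilson, A. Kernel interpolation for scalable online Gaussian processes. AISTATS, 2021.
- Talagrand, M. A new look at independence. Ann. Probab., 1996.
- Terenin, A., et al. Numerically stable sparse Gaussian processes via minimum separation using cover trees. JMLR, 2024.
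- Titsias, M. Variational learning of inducing variables in sparse Gaussian processes. AISTATS, 2009.

## A Derivation of the stored posterior

Partition the lengthscales into $[r_0,\infty)$, the intervals $[r_j,r_{j-1})$ for $0<j<J$, and $(0,r_{J-1})$. Given $\theta$, write $f=g_0+\dots+g_J$. The $g_j$ are independent GPs whose kernels are (1) with $\mu$ restricted to these intervals. Put $F=(g_0,\dots,g_J)$.

For $j<J$, the process $g_0+\dots+g_j$ has only lengthscales at least $r_j$, so it is smooth on $\mathbb R^D$. Let $P_{j,z}$ be its Taylor polynomial of degree $p-1$ at $z$. Let $P_{J,z}$ be the constant $f(z)$. Set $\bar P_{j,z}=P_{j,z}$ if $|P_{j,z}(x)|\le B$ for all $x\in\mathcal X$ within $r_j$ of $z$, and $\bar P_{j,z}=0$ otherwise.

Let $\mathbb P$ be the true joint law of $\theta$, $F$, the labels and all random choices. The *surrogate law* $\tilde{\mathbb P}$ differs in one respect: $y_t$ is drawn from the likelihood at $\bar P_{j,z}(x_t)$, where $(j,z)$ is the IP chosen in step 4. This choice does not use $y_t$, so the law is well defined.

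Under $\tilde{\mathbb P}$, the posterior $\tilde p_t$ of $(\theta,F)$ given the labels and random choices up to time $t$ is proportional to the prior times the surrogate likelihoods.

**Lemma 5.** *One can choose $p=O(\lambda)$ and $B=O(\sqrt\lambda)$ so that the following hold, with the convention $\omega_{J+1}=0$.*

*(a) Given $\theta$, there is an event $\mathcal E$ determined by $F$, of probability at least $1-\zeta$, on which*

$$\bar P_{j,z}=P_{j,z},\qquad \big(f(x)-P_{j,z}(x)\big)^2\le C\lambda(\omega_{j+1}+\zeta)$$

*for all $j$ and all $x,z\in\mathcal X$ with $|x-z|\le r_j$.*

*(b) The stored sums determine a distribution $q_t$ with $|dq_t/d\tilde p_t-1|\le\zeta$, as long as all labels so far satisfy $|y|\le2B$. Under $\tilde{\mathbb P}$, some label violates this with probability at most $\zeta$.*

*Proof.* (a) Along a line, the $p$-th derivative of a unit-variance SE process has variance $(2p)!/(p!\,\ell^{2p})$. For $\ell\ge r_j\ge|x-z|$, the Taylor remainder therefore has variance at most $(2p)!/(p!)^3\le4^p/p!$.

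For $j<J$, the components $g_{j+1},\dots,g_J$ are independent of this remainder and have total variance $\omega_{j+1}$. So $f(x)-P_{j,z}(x)$ is a centred Gaussian of variance at most $\omega_{j+1}+V4^p/p!$. This is at most $\omega_{j+1}+\zeta$ for a suitable $p=O(\lambda)$. For $j=J$ we have $x=z$, and the difference is zero.

In all cases $P_{j,z}(x)$ has variance at most $C$. There are at most $e^{C\lambda}$ triples $(j,z,x)$, so a union bound on Gaussian tails proves (a).

(b) In regression, the log-likelihood of a sample is a polynomial in $(x,y)$. We clip each label to $[-2B,2B]$ and round it to precision $e^{-C\lambda}$.

In classification, $A(u)=\log(1+e^u)$ is analytic on $|\mathrm{Im}\,u|\le1$, where its modulus is $O(1+|u|)$. Its Chebyshev truncation of degree $n$ on $[-B,B]$ thus has error $O(B^2e^{-cn/B})$. We replace $A$ by such a polynomial with $n=O(B\lambda)$.

In both cases the resulting log-likelihood is a linear function of the stored sums. If $|y|\le2B$ for all labels, it is within $\zeta/4$ of the surrogate log-likelihood, uniformly in $(\theta,F)$. Define $q_t$ as the prior times its exponential, normalized. The last claim follows from $|\bar P_{j,z}(x_t)|\le B$ and a Gaussian tail bound. ∎

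The inputs and rounded labels are dyadic, so each sum is stored exactly in $\lambda^C$ bits. The algorithm outputs the marginal of $q_t$ on $(\theta,f)$.

## B Proof of Theorem 1: Accuracy and number of points

We use the following standard inequality. For two laws $Q,Q'$ of a pair $(W,H)$,

$$\mathbb E_Q\,\mathrm{TV}\big(Q(W\in\cdot\mid H),\,Q'(W\in\cdot\mid H)\big)\le2\,\mathrm{TV}(Q,Q').\tag{4}$$

### B.1 The random selection

**Lemma 6.** *For a suitable $b_0=O(\lambda)$, the following hold with probability at least $1-\zeta$, for all phases, scales and times.*

*(a) In the phase with budget $b$, scale $j$ is marked as missed at most $2z_{t,j}(b/4)$ times up to and including step $t$.*

*(b) In that phase, step 1 adds at most $2b(1+\log N)$ points to $Z_j$.*

*Proof.* Fix $b,t,j$ and let $z=z_{t,j}(b/4)$. Call the $b/4$ most populated cubes at time $t$ *heavy*. Call a sample of this phase *new* if it increases $n_j$. Once a sample is accepted, no later sample in its cube is new.

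Suppose $z\le b/2$. The first $b$ new samples are all accepted, so $b+1$ new samples would lie in distinct cubes. But at most $b/4+z<b$ cubes are occupied by time $t$. Hence there is no miss.

Suppose $z>b/2$, and that $2z$ new samples have arrived by time $t$. At least $z$ of these first $2z$ samples lie in heavy cubes, and at most $b/4$ of those can be accepted. Each is accepted with conditional probability at least $b/(2z)$. Whether it lies in a heavy cube is known before its coin is tossed. So this case has probability at most

$$\mathbb P\big(\mathrm{Bin}(z,b/(2z))\le b/4\big)\le e^{-b/16}.$$

Outside this event there are fewer than $2z$ new samples, and so fewer than $2z$ misses.

For (b), the number of acceptances is dominated by a sum of independent Bernoulli variables with means $\min(1,b/n)$, $n\le N$. Their total mean is at most $b(1+\log N)$, so Chernoff's bound gives failure probability at most $e^{-b/3}$. A union bound over $b,t,j$ concludes. ∎

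### B.2 Comparison of the two laws

Let $T_\dagger$ be the step at which the true $\theta$ is declared dead, or $\infty$ if there is none. The *stopped history* consists of $\theta$, $F$, any independent seed, and everything that happens before the label $y_{T_\dagger}$ is drawn. Let $\alpha$ be the total variation distance between its laws under $\mathbb P$ and $\tilde{\mathbb P}$.

**Lemma 7.** *If $c_1$ is small enough, then $\alpha\le\delta_1$ and $\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\le\delta^2/16$.*

*Proof.* Let $j_t$ be the scale chosen in step 4. If $j_t<J$, then $u_{j_t+1}$ was increased at step $t$. While $\theta$ is alive, $\omega_ju_j\le2\varepsilon$ for every scale and phase. There are at most $C\lambda^2$ pairs of a scale and a phase, so

$$\sum_{t<T_\dagger}\omega_{j_t+1}\le C\lambda^2\varepsilon .$$

By (2), the KL divergence between the label distributions at $u$ and $u'$ is at most $C(u-u')^2$. Condition on $(\theta,F)$ with $\mathcal E$ holding. By the chain rule and Lemma 5(a), the KL divergence between the stopped histories is at most

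$$C\lambda(\lambda^2\varepsilon+N\zeta)\le C\lambda^3\varepsilon .$$

Pinsker's inequality gives $\alpha\le\zeta+C\sqrt{\lambda^3\varepsilon}\le\delta_1$.

Under $\tilde{\mathbb P}$, condition on the observable past and the coins of step $t$. Then $\theta$ has law $\tilde p_{t-1}$. Let $\tilde w_t$ be the conditional probability that it is threatened. By Lemma 5(b), as long as the earlier labels are bounded by $2B$,

$$\tfrac12\tilde w_t\le w_t\le2\tilde w_t+\zeta.\tag{5}$$

A hyper-parameter can die only in the first branch of step 3. The values $w_t$ of those steps sum to at most $\eta$ in each phase. Hence

$$\tilde{\mathbb P}(T_\dagger\le N)\le C\lambda\eta+\zeta .$$

Coupling the stopped histories now gives $\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\le\alpha+C\lambda\eta+\zeta\le\delta^2/16$. ∎

### B.3 Accuracy

Let $T$ be the first time at which $\mathrm{TV}(p_t,\tilde p_t)>\delta/2$, comparing marginals on $(\theta,f)$. This is a stopping time for the observable history. Apply (4) with $H$ equal to that history up to $\min(T,N)$. By Lemma 7,

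$$\tfrac\delta2\,\mathbb P(T\le N)\le\delta^2/8,$$

so $\mathbb P(T\le N)\le\delta/4$.

Under $\mathbb P$, some label exceeds $2B$ in absolute value with probability at most $\zeta+\delta^2/16$. Outside these two events, Lemma 5(b) gives $\mathrm{TV}(q_t,p_t)\le\zeta+\delta/2\le\delta$ for all $t$. So the algorithm is $\delta$-accurate.

### B.4 The budget

Fix a value $b$ of the budget. Call step $t$ *cheap* if it starts with budget $b$ and $\bar M_t\le b/4$. Whether a step is cheap is known before it is performed. Define two events:

- $D_b$: the budget is doubled at a cheap step.
- $K_b$: the true $\theta$ is threatened at a cheap step.

Suppose that $K_b$ occurs at step $t$ and that Lemma 6(a) holds. Then $\omega_j(\theta)z_{t,j}(b/4)>\varepsilon$ for some $j$. This gives $m_t(\theta)>b/4\ge\hat M_t$. Therefore $\mathbb P(K_b)\le\delta_1+\zeta$.

Only alive hyper-parameters can be threatened, so $K_b$ is determined by the stopped history. Lemma 7 gives

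$$\tilde{\mathbb P}(K_b)\le\delta_1+\zeta+\alpha\le3\delta_1 .$$

Within one phase, $\theta$ is threatened at most once: either it dies or the phase ends. Hence

$$\tilde{\mathbb E}\sum_{t\text{ cheap}}\tilde w_t=\tilde{\mathbb P}(K_b)\le3\delta_1 .$$

The cheap steps form an initial segment of the phase. On $D_b$, their values $w_t$ therefore sum to more than $\eta$. By (5) and Markov's inequality,

$$\tilde{\mathbb P}(D_b)\le\zeta+\frac{6\delta_1+N\zeta}{\eta}\le\frac{C\delta_1}{\eta}.$$

Sum over the at most $C\lambda$ values of $b$ and return to $\mathbb P$ with Lemma 7:

$$\mathbb P\Big(\bigcup_bD_b\Big)\le\frac{C\lambda\delta_1}{\eta}+\frac{\delta^2}{16}\le\frac\delta2 .$$

Outside this event, the budget after step $t$ is at most $\max(b_0,8\bar M_t)$.

Finally, by Lemma 6(b), a phase with budget $b$ creates at most $C\lambda^2b$ IPs over all scales, including those added when it ends. The budgets form a geometric sequence, and each IP takes $\lambda^C$ bits. The counters take a further $\lambda^C$ bits. ∎

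## C Proof of Theorem 2: Bound on the memory

Fix $\theta$ and $t$. Let $K$ be the kernel matrix of $x_1,\dots,x_t$. Let $\pi_y$ be the posterior of $f$ given $\theta$ and the label vector $y=(y_1,\dots,y_t)$. Put

$$\Gamma=K(I+K/\sigma^2)^{-1}.$$

### C.1 Close posteriors have close labels

**Lemma 8.** *If $\mathrm{TV}(\pi_y,\pi_{y'})\le\tau\le1/8$, then $(y-y')^\top\Gamma(y-y')\le C\tau^2$.*

*Proof.* By (2), $\log(d\pi_{y'}/d\pi_y)$ equals a constant plus

$$h=\sigma^{-2}\sum_i(y_i'-y_i)f(x_i).$$

By Markov's inequality, the density ratio is within $4\tau$ of 1 with $\pi_y$-probability at least $1/2$. So $h$ lies in an interval of length $16\tau$ with probability at least $1/2$.

The law of $h$ under $\pi_y$ is log-concave. A log-concave density on the line is bounded by the inverse of its standard deviation (Lovász and Vempala, 2007). Hence $\mathrm{Var}_{\pi_y}(h)\le(32\tau)^2$.

Write $(f(x_i))_{i\le t}=K^{1/2}\xi$, where $\xi$ is standard Gaussian under the prior. By (2), the negative log-posterior of $\xi$ has Hessian at most $I+K/\sigma^2$. The Cramér–Rao inequality gives $\mathrm{Cov}(\xi)\succeq(I+K/\sigma^2)^{-1}$. Thus

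$$\mathrm{Var}_{\pi_y}(h)\ge\sigma^{-4}(y-y')^\top\Gamma(y-y').\qquad∎$$

### C.2 From covering numbers to eigenvalues

**Lemma 9.** *Suppose that $m_t(\theta)>M$, where $M$ is an integer larger than a sufficiently large constant. There are $\kappa>0$ and a positive semidefinite matrix $G$ such that*

$$\Gamma\succeq cG,\qquad\|G\|\le\kappa,\qquad\mathrm{tr}\,G\ge\max(\varepsilon,cM\kappa).$$

*Proof.* Choose $j$ with $\omega z>\varepsilon$, where $\omega=\omega_j(\theta)$ and $z=z_{t,j}(M)$. Let $n\ge1$ be the population of the $(M+1)$-th most populated cube. Keep exactly $n$ samples from each of the first $M$ cubes, and all samples from the others. This gives a set $R$ of $z+Mn$ samples, with at most $n$ in each cube.

Let $K_0$ be the kernel matrix on $R$ obtained by restricting $\mu$ to $(0,2r_j)$. Its diagonal entries equal $\omega$, and

$$0\le K_0(x,x')\le\omega\exp\big(-|x-x'|^2/(4r_j^2)\big).$$

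Summing each row cube by cube gives $\|K_0\|\le\kappa_0:=C\omega n$.

The submatrix of $K$ indexed by $R$ dominates $K_0$. By interlacing, the eigenvalues $e_i$ of $K$ satisfy

$$\sum_i\min(e_i,\kappa_0)\ge\mathrm{tr}\,K_0=\omega(z+Mn)\ge\max(\varepsilon,cM\kappa_0).$$

Let $\kappa=\min(\kappa_0,1)$. Let $G$ have the same eigenvectors as $K$, with eigenvalues $\min(e_i,\kappa)$. Since $\min(e,\kappa)\ge(\kappa/\kappa_0)\min(e,\kappa_0)$, we have $\mathrm{tr}\,G\ge cM\kappa$.

If $\kappa=\kappa_0$, the last display gives $\mathrm{tr}\,G\ge\varepsilon$. If $\kappa=1$, then $\mathrm{tr}\,G\ge cM\ge\varepsilon$. Finally, $e/(1+e/\sigma^2)\ge\min(e,1)/(1+V)$, which gives $\Gamma\succeq cG$. ∎

### C.3 One state serves few label vectors

Let $\mathcal B$ be the event $\max_{t\le N}|f(x_t)|\le C\sqrt\lambda$, with $C$ chosen so that it fails with probability at most $\zeta$. Given $\theta$ and $f$, the labels are independent. On $\mathcal B$, each has conditional variance at least some $v_0\in[\Lambda^{-C},1]$. In classification this follows from $A''(u)\ge e^{-|u|}/4$.

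Set $\tau=c\sqrt{v_0\varepsilon}$, with $c$ small.

**Lemma 10.** *Suppose $m_t(\theta)>M\ge C/v_0$. Condition on $\theta$, on an $f$ for which $\mathcal B$ holds, and on $y_t$. For any fixed distribution $Q$,*

$$\mathbb P\big(\mathrm{TV}(\pi_y,Q)\le\tau\ \big|\ \theta,f,y_t\big)\le C\exp(-cv_0M).$$

*Proof.* If the event is nonempty, fix a label vector $y'$ in it. Take $G,\kappa$ from Lemma 9, and put $\Phi(y)=|G^{1/2}(y-y')|$. By Lemma 8, every $y$ in the event satisfies

$$\Phi(y)\le C\tau\le\tfrac14\sqrt{v_0\,\mathrm{tr}\,G}.$$

The function $\Phi$ is convex and $\sqrt\kappa$-Lipschitz. The coordinates $y_1,\dots,y_{t-1}$ are independent, and are either $\{0,1\}$-valued or Gaussian of variance at most $V$. Convex concentration (Talagrand, 1996), or Gaussian concentration respectively, gives

$$\mathbb P\big(|\Phi-\mathbb E\Phi|\ge s\big)\le Ce^{-cs^2/\kappa}.$$

In particular, $\mathrm{Var}\,\Phi\le C\kappa\le\frac14v_0\,\mathrm{tr}\,G$, by the lower bound on $M$. Independence also gives

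$$\mathbb E\Phi^2\ge v_0\sum_{i<t}G_{ii}\ge v_0(\mathrm{tr}\,G-\kappa)\ge\tfrac12v_0\,\mathrm{tr}\,G .$$

Hence $\mathbb E\Phi\ge\frac12\sqrt{v_0\,\mathrm{tr}\,G}$. The event requires a deviation of at least $\frac14\sqrt{v_0\,\mathrm{tr}\,G}$ below this mean. Its probability is at most $C\exp(-cv_0\,\mathrm{tr}\,G/\kappa)\le C\exp(-cv_0M)$. ∎

### C.4 Conclusion of the proof

Consider a $\delta'$-accurate method. For a power of two $s\le2N$, let $T_s$ be the first time at which $|S_t|>s$, or $N$ if there is none. This is a stopping time, and $|S_{T_s-1}|\le s$. Define

$$\Delta_s=\mathrm{TV}\big(q_{T_s}(\cdot\mid\theta),\,p_{T_s}(\cdot\mid\theta)\big),$$

the error in the conditional law of $f$ at the true $\theta$.

Given the labels up to $T_s$ and the seed, $\theta$ is distributed according to $p_{T_s}$. By (4) and accuracy,

$$\mathbb E\Delta_s\le2\,\mathbb E\,\mathrm{TV}(q_{T_s},p_{T_s})\le4\delta'.$$

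Thus $\mathbb P(\Delta_s>\tau)\le4\delta'/\tau$.

Now fix the seed. On $\{T_s=t\}$, the output $q_t$ is determined by $y_t$ and one of at most $2^{s+1}$ strings $S_{t-1}$. Apply Lemma 10 to each time $t$ and each string:

$$\mathbb P\big(\mathcal B,\ \Delta_s\le\tau,\ m_{T_s}(\theta)>M\big)\le CN2^{s+1}e^{-cv_0M}.$$

This is at most $\zeta$ for $M=\lceil\Lambda^{C'}\rceil s$, with $C'$ large enough.

There are at most $C\lambda$ values of $s$. So $m_{T_s}(\theta)\le\lceil\Lambda^{C'}\rceil s$ holds for all of them, except with probability $C\lambda(\delta'/\tau+\zeta)$. This is at most $\delta_1$ when $\delta'=(\delta/\Lambda)^C$ with $C$ large enough.

Finally, fix $t$. If $\mathrm{mem}_{t-1}\ge N$, the claim is immediate because $m_t\le N$. Otherwise let $s$ be the smallest power of two with $s\ge1+\mathrm{mem}_{t-1}$. Then $t\le T_s$, and monotonicity gives

$$m_t(\theta)\le m_{T_s}(\theta)\le2\lceil\Lambda^{C'}\rceil(1+\mathrm{mem}_{t-1}).\qquad∎$$

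## D Proof of Corollary 4

Let $\nu\in[\nu_-,\nu_+]$ on the support of the prior. For a Matérn kernel, $\ell^2$ follows a scaled Gamma law of shape $\nu$ under the normalized measure $\mu$. Hence $\omega_j\asymp2^{-2\nu j}$, uniformly on that support.

A scale with $\omega_jt\le\varepsilon$ imposes no condition in (3). Any other scale has at most $C(t/\varepsilon)^{D/2\nu}$ cubes. Therefore

$$m_t(\theta)\le\min\big\{t,\ C(t/\varepsilon)^{D/2\nu}\big\}.\tag{6}$$

**Inputs:** Let $t_0=(\lambda/\delta)^C$, with $C$ large. By Chernoff bounds, the inputs have the following two properties with probability at least $1-\delta$.

1. For $t_0\le t\le N$, every ball of radius $t^{-1/(2D)}$ centred in $[0,1]^D$ contains at least $c\sqrt t$ of the first $t$ inputs.
2. Whenever $2^{jD}\le t$, each dyadic cube of side $2^{-j}$ contains at most $C\lambda t2^{-jD}$ of them.

We condition on such inputs.

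**Upper bound:** We construct a confidence bound for Theorem 1. Let $t\ge t_0$ be a power of two. By property 1, averaging the labels in a ball estimates $f$ at its centre. Given $\theta$, the error is a centred Gaussian of standard deviation at most $Ct^{-\beta}$, where $\beta=\min(\nu_-,1/2)/(2D)$.

Put $h=t^{-\beta/(2\nu_+)}$ and $k=\lceil\nu_+\rceil+1$. Let $W$ be the $k$-th finite difference of these estimates at $k+1$ points spaced by $h$ along the first axis.

The Matérn spectral density is comparable to $(1+|\xi|^2)^{-\nu-D/2}$. So the corresponding difference of $f$ has variance comparable to

$$\int|\sin(h\xi_1/2)|^{2k}(1+|\xi|^2)^{-\nu-D/2}\,d\xi\asymp h^{2\nu}.$$

Since $h^\nu\ge t^{-\beta/2}$, the estimation error is negligible. Given $\theta$, the variable $W$ is therefore a centred Gaussian of standard deviation comparable to $h^\nu$.

Set $\hat\nu_t=\log|W|/\log h$. By Gaussian tail and small-ball bounds, with probability at least $1-\delta_1$,

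$$|\hat\nu_t-\nu|\le\rho_t:=C\log(\lambda/\delta)/\log t$$

for all these values of $t$.

For times $s\in(t,2t]$, let $\hat M_s$ be the right side of (6) at time $s$, with $\nu$ replaced by $\max(\nu_-,\hat\nu_t-\rho_t)$. For earlier times, let $\hat M_s=s$. On the event above, for all $s$,

$$m_s(\theta)\le\hat M_s\le(\lambda/\delta)^Cs^{\min(1,D/2\nu)}.$$

Theorem 1 gives the upper bound.

**Lower bound:** Choose the largest $j$ with $2^{jD}\le c\,t^{\min(1,D/2\nu)}$. If $j<1$, the claim is trivial. Otherwise, for $c$ small enough, $\omega_jt/2>\varepsilon$.

By property 2, any $\lfloor2^{jD}/(2C\lambda)\rfloor$ cubes contain at most $t/2$ inputs. Hence $m_t(\theta)\ge c\,t^{\min(1,D/2\nu)}/\lambda$, and Theorem 2 concludes. ∎

## E One lengthscale per coordinate

Let $\theta$ also contain a diagonal matrix $E$ with entries in $[2^{-L},1]$, and replace $|x-x'|$ by $|E(x-x')|$ in (1). Let $\bar E$ be obtained by rounding these entries up to powers of two. There are at most $(L+1)^D$ possible matrices $\bar E$.

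For each of them, keep separate IPs, sums and counters $n_j,u_j$ for the transformed inputs $\bar Ex_t$, which have $2L$-bit coordinates. All copies share the budget $b$ and the counter $a$. A hyper-parameter uses the copy indexed by its own $\bar E$ for its surrogate likelihood, for the test in step 2 and for the definition (3).

The kernel's geometry enters the proofs in two places:

- The Taylor bound in Lemma 5 remains valid because $|Ex|\le|\bar Ex|$.
- The row-sum bound in Lemma 9 remains valid, with another constant, because $|Ex|\ge|\bar Ex|/2$.

The union bounds and the number of IPs gain a factor $(L+1)^D\le\lambda^C$. Theorems 1–3 therefore hold for this class, with that extra factor in the count of IPs in Theorem 1.
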